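\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}
\title{An elementary proof of asymptotic normality of the adaptive estimator for a parabolic linear SPDE with a small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
Kaino and Uchida estimated the three coefficients of a linear parabolic stochastic partial differential equation (SPDE) with a small noise from high frequency data, and obtained a joint central limit theorem. We give a short, self-contained proof of that theorem. The minimum contrast estimator is reduced to quadratic forms in a Gaussian vector, and the adaptive estimator to a linear form. One explicit characteristic function then gives the joint limit. The proof works under weaker balance conditions, and it corrects two normalizing constants in the limiting covariance.

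\section{Introduction}

Consider the SPDE
\begin{align}
&dX_t(y)=\Bigl(\theta_2\frac{\partial^2X_t(y)}{\partial y^2}+\theta_1\frac{\partial X_t(y)}{\partial y}+\theta_0X_t(y)\Bigr)dt+\epsilon\,dB_t(y),\quad (t,y)\in[0,T]\times[0,1],\label{spde}\\
&X_t(0)=X_t(1)=0,\qquad X_0=\xi.\nonumber
\end{align}
Here $T>0$ is fixed, the noise level $\epsilon\in(0,1]$ is known, and $B$ is a cylindrical Brownian motion on the weighted space specified in Section 2. The unknown $\theta=(\theta_0,\theta_1,\theta_2)$ ranges over a compact convex set $\Theta\subset\mathbb R^2\times(0,\infty)$ whose interior contains the true value $\theta^*$. The solution is observed on a grid with $N$ steps in time and $M$ steps in space.

For a fixed noise level, Bibinger and Trabs (2020) introduced a minimum contrast estimator based on squared time increments. They proved its asymptotic normality with a central limit theorem of Peligrad and Utev (1997) for weakly dependent arrays. Hildebrandt and Trabs (2019) and Bibinger and Bossert (2022) studied related estimators. For $\epsilon\to0$, Kaino and Uchida (2020) estimated $(\theta_1,\theta_2)$ by minimum contrast and used the result to approximate the first coordinate process of $X$. They then estimated $\theta_0$ from an Ornstein--Uhlenbeck likelihood. Their Theorem 1 asserts that the three estimators are jointly asymptotically normal. For versions of the method in two space dimensions, see Tonaki et al.\ (2022, 2026).

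The only proof of this theorem known to us is the original one. It obtains the first stage by analogy with Theorem 4.2 of Bibinger and Trabs (2020). It then compares the approximate likelihood and its first two derivatives with the exact ones, through a long sequence of remainder terms, and relies on the asymptotic theory of small diffusions.

In this paper we prove both stages from the beginning, using no earlier result on inference for SPDEs or diffusions. Three observations make the proof short.
\begin{enumerate}
\item One bound on the derivative of the heat kernel controls the whole covariance matrix of the increments. This covers the bias and the dependence in both time and space.
\item One bound on the approximate coordinate process suffices: its error is $o_p(\epsilon)$ in Euclidean norm.
\item The maximum likelihood (ML) type estimator lies within $O_p(\epsilon^2)$ of an explicit least squares estimator. This follows by comparing two values of the likelihood, without a consistency proof, a score or a Hessian.
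\end{enumerate}
We also prove two points for which the original gives no separate argument. One is the asymptotic independence of the two stages. The other is that the rescaled initial value $\xi/\epsilon$, which diverges, does not affect the first stage.

Several of the tools are known. Hildebrandt and Trabs (2019, Proposition 3.1 and Remark 3.2) showed that diagonalizing a Gaussian quadratic form and bounding row sums can replace mixing arguments for this SPDE. We add a linear form to that argument; the resulting independence is an elementary instance of the theorem of Peccati and Tudor (2005). Our leading covariance term is that of the equation on the whole line, computed from the heat kernel by Swanson (2007) and Bibinger and Trabs (2019). Hildebrandt (2020) used the discrete orthogonality of sines to simulate (\ref{spde}). The sampling inequality that we apply to the initial value is the one in the large sieve of Gallagher (1967), and our treatment of nonlinear least squares is the classical one, see Jennrich (1969).

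Section 2 defines the estimators and states the theorem. Section 3 illustrates the constants and the conditions by two examples. Section 4 contains the proof.

\section{Estimators of $\theta_1$, $\theta_2$ and $\theta_0$}

Put $\eta=\theta_1/\theta_2$ and $\langle f,g\rangle_\theta=\int_0^1e^{\eta y}f(y)g(y)\,dy$. With Dirichlet conditions, the operator $A_\theta=\theta_0+\theta_1\partial_y+\theta_2\partial_y^2$ has orthonormal eigenfunctions $e_k$ and eigenvalues $-\lambda_k$, $k\ge1$, where
\[
e_k(y)=e^{-\eta y/2}\phi_k(y),\qquad \phi_k(y)=\sqrt2\sin(\pi ky),\qquad
\lambda_k=-\theta_0+\frac{\theta_1^2}{4\theta_2}+\pi^2k^2\theta_2 .
\]
The noise is $B_t=\sum_kw_k(t)e_k$ with independent standard Brownian motions $w_k$, and the solution is
\begin{equation}\label{sol}
X_t(y)=\sum_{k\ge1}x_k(t)e_k(y),\qquad
x_k(t)=e^{-\lambda_kt}\langle\xi,e_k\rangle_\theta+\epsilon\int_0^te^{-\lambda_k(t-s)}\,dw_k(s).
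\end{equation}
The assumption on the model is that of Kaino and Uchida (2020).

\medskip\noindent
[A1] $\lambda_1^*>0$, $\xi$ is deterministic, $x_1(0)\ne0$, and $\|(-A_{\theta^*})^{1/2}\xi\|_{\theta^*}^2=\sum_k\lambda_k^*x_k(0)^2<\infty$.
\medskip

The estimators are also theirs. Fix $\delta\in(0,1/2)$ and let $\bar M=1+[(1-2\delta)M]$. For $m\le\bar M$ and $N_2\le N$, set
\[
\Delta=\frac TN,\quad t_i=i\Delta,\qquad
b=\frac1M\Bigl[\frac{\bar M}m\Bigr],\quad y_j=\delta+(j-1)b,\qquad
h=\Bigl[\frac N{N_2}\Bigr]\Delta,\quad s_i=ih.
\]
The points $y_1,\dots,y_m$ lie in $[\delta,1-\delta]$. The data used are the values of $X_{t_0},\dots,X_{t_N}$ at these points and at the points $j/M$. The minimum contrast estimator $(\hat\theta_1,\hat\theta_2)$ minimizes
\[
\frac1m\sum_{j=1}^m\Bigl(\frac{Z_j}{\epsilon^2}-\frac{e^{-\theta_1y_j/\theta_2}}{\sqrt{\pi\theta_2}}\Bigr)^2,
\qquad Z_j=\frac1{N\sqrt\Delta}\sum_{i=1}^N\bigl(X_{t_i}(y_j)-X_{t_{i-1}}(y_j)\bigr)^2,
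\]
over the projection of $\Theta$. With $\hat\eta=\hat\theta_1/\hat\theta_2$, the approximate coordinate process and its quasi log-likelihood are
\begin{align*}
\hat x_1(t)&=\frac1M\sum_{j=1}^MX_t(j/M)\,\phi_1(j/M)\,e^{\hat\eta j/(2M)},\\
l(\lambda)&=-\frac12\sum_{i=1}^{N_2}\Bigl\{\log\bigl(\epsilon^2h\,\Xi(\lambda)\bigr)+\frac{(\hat x_1(s_i)-e^{-\lambda h}\hat x_1(s_{i-1}))^2}{\epsilon^2h\,\Xi(\lambda)}\Bigr\},
\end{align*}
where
\[
\Xi(\lambda)=\frac{1-e^{-2\lambda h}}{2\lambda h}=\int_0^1e^{-2\lambda hu}\,du.
\]
Let $\hat\lambda_1$ maximize $l$ over any fixed interval, bounded or not, with $\lambda_1^*$ in its interior. The proof shows that a maximizer exists with probability tending to one. The adaptive ML type estimator is
\[
\hat\theta_0=-\hat\lambda_1+\frac{\hat\theta_1^2}{4\hat\theta_2}+\pi^2\hat\theta_2 .
\]
Limits are taken along any sequence of designs that satisfies the following condition.

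\medskip\noindent
[A2] $m\to\infty$, $N_2\to\infty$, $\epsilon\to0$, and
\[
\frac{m\log m}{\sqrt N}\to0,\qquad \frac{Nm}{M^2}=O(1),\qquad \frac{N_2}N\to0,\qquad \frac{N_2+\epsilon^{-2}}{\epsilon^2Nm}\to0 .
\]

To describe the limit, let $\eta^*=\theta_1^*/\theta_2^*$, $v(y)=(1,-y/\sqrt{\theta_2^*})^\top$ and
\begin{gather*}
\Gamma=\frac2\pi+\frac1\pi\sum_{r\ge0}\bigl(2\sqrt{r+1}-\sqrt{r+2}-\sqrt r\bigr)^2,\qquad
W=\begin{pmatrix}-2(\theta_2^*)^{3/2}&0\\-2\theta_1^*(\theta_2^*)^{1/2}&\theta_2^*\end{pmatrix},\\
U=\int_\delta^{1-\delta}e^{-4\eta^*y}v(y)v(y)^\top dy,\qquad
V=\int_\delta^{1-\delta}e^{-2\eta^*y}v(y)v(y)^\top dy,\\
J=(1-2\delta)\frac{\pi\Gamma}{\theta_2^*}\,WV^{-1}UV^{-1}W^\top,\qquad
G=\frac{x_1(0)^2}{2\lambda_1^*}\bigl(1-e^{-2\lambda_1^*T}\bigr).
\end{gather*}

\begin{theorem}\label{main}
Under {\rm[A1]} and {\rm[A2]},
\[
\begin{pmatrix}\sqrt{Nm}(\hat\theta_2-\theta_2^*)\\ \sqrt{Nm}(\hat\theta_1-\theta_1^*)\\ \epsilon^{-1}(\hat\theta_0-\theta_0^*)\end{pmatrix}
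\dto N\left(0,\begin{pmatrix}J&0\\0&G^{-1}\end{pmatrix}\right).
\]
\end{theorem}

\noindent
{\bf Remark 1 (conditions).} Besides [A1], $m,N_2\to\infty$ and $\epsilon\to0$, Kaino and Uchida (2020) assume that
\[
m=O(N^\rho),\qquad N_2\asymp\epsilon^{-2},\qquad \frac{Nm}{M^2}=O(1),\qquad \frac{N_2}{M^{1-\rho_1}}\to0,\qquad \frac{N_2}{\epsilon^2Nm}\to0,
\]
with $\rho\in(0,1/2)$ and $\rho_1\in(0,1)$. These conditions give $N_2^2\asymp N_2/\epsilon^2=o(Nm)=o(N^2)$, and the other parts of [A2] are immediate. Theorem 1 therefore covers every case of their theorem. The condition involving $\rho_1$ and the relation $N_2\asymp\epsilon^{-2}$ are not needed. That an exact Ornstein--Uhlenbeck likelihood allows one to relax such relations was noted by Tonaki et al.\ (2022).

\medskip\noindent
{\bf Remark 2 (constants).} Two constants differ from those printed in Kaino and Uchida (2020). Their $G$ is the value for $T=1$. Their $J$ lacks the factor $1-2\delta$, which appears because averages over $y_1,\dots,y_m$ converge to $(1-2\delta)^{-1}\int_\delta^{1-\delta}$. Their formula agrees with ours when the integrals in $U$ and $V$ are read as averages. Since the limit law is unique, both corrections are necessary.

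\section{Examples}

\subsection{Example 1}
Let $\theta_1^*=0$. Then $U=V$ and $(V^{-1})_{2,2}=12\theta_2^*/(1-2\delta)^3$. By Theorem 1, $\sqrt{Nm}\,\hat\eta$ has asymptotic variance $12\pi\Gamma/(1-2\delta)^2$. Bibinger and Bossert (2022, Theorem 2) find the same variance for the regression of $\log Z_j$ on $y_j$. The two regressions have the same linearization at $\eta^*=0$, so this checks the factor $1-2\delta$ in $J$.

\subsection{Example 2}
Let $m\asymp N^{2/5}$, $M\asymp N^{7/10}$ and $\epsilon\asymp N^{-1/3}$. The conditions in Remark 1 force $N_2\asymp N^{2/3}$. Condition [A2] holds for every $N_2\to\infty$ with $N_2=o(N^{11/15})$.

\section{Proofs}

\noindent
Proof of Theorem 1.
From now on $\theta$, $\eta$ and $\lambda_k$ denote the true values. Write $\nu=Nm$ and $n=N_2$. Constants $C$ do not depend on the design or on $\epsilon$. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

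By [A1], $\lambda_k\asymp k^2$. By [A2], $m/M\to0$, $mb\to1-2\delta$, $h\to0$ and $nh\to T$. In particular, for continuous $g$,
\[
P_mg:=\frac1m\sum_{j=1}^mg(y_j)\longrightarrow Pg:=\frac1{1-2\delta}\int_\delta^{1-\delta}g(y)\,dy .
\]
Set $Y_t(y)=e^{\eta y/2}X_t(y)=\sum_kx_k(t)\phi_k(y)$ and
\[
\zeta_{ij}=\frac1\epsilon\Bigl(\frac{\pi\theta_2}\Delta\Bigr)^{1/4}\bigl(Y_{t_i}(y_j)-Y_{t_{i-1}}(y_j)\bigr),\qquad 1\le i\le N,\quad 1\le j\le m.
\]
Let $\mu$ and $\Sigma$ be the mean and covariance matrix of the Gaussian vector $\zeta\in\mathbb R^\nu$.

\step{Step 1. The covariance of the increments.}
Put
\[
\gamma(r)=\tfrac12\bigl(\sqrt{|r+1|}-2\sqrt{|r|}+\sqrt{|r-1|}\bigr),\qquad S_{ij,i'j'}=1_{\{j=j'\}}\gamma(i-i').
\]
Then $\gamma(0)=1$, $|\gamma(r)|\le C(1+|r|)^{-3/2}$ and $2\sum_{r\in\mathbb Z}\gamma(r)^2=\pi\Gamma$. We show that
\begin{equation}\label{cov}
\|\Sigma\|+\|S\|\le C,\qquad \|\Sigma-S\|_F=o(\sqrt\nu),\qquad \sum_{i,j}|\Sigma_{ij,ij}-1|=o(\sqrt\nu).
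\end{equation}

By (\ref{sol}),
\begin{equation}\label{kernel}
\epsilon^{-2}\Cov\bigl(Y_t(y_j),Y_s(y_{j'})\bigr)=\frac12\int_{|t-s|}^{t+s}\sum_ke^{-\lambda_kr}\phi_k(y_j)\phi_k(y_{j'})\,dr .
\end{equation}
Let $\kappa=\lambda_1-\pi^2\theta_2$ and $p_d(r)=(4\pi\theta_2r)^{-1/2}\exp\{-\kappa r-d^2/(4\theta_2r)\}$. By the method of images (Poisson summation), the integrand equals
\begin{equation}\label{images}
\sum_{\ell\in\mathbb Z}\bigl\{p_{y_j-y_{j'}+2\ell}(r)-p_{y_j+y_{j'}+2\ell}(r)\bigr\}
=:\frac{1_{\{j=j'\}}}{\sqrt{4\pi\theta_2r}}+q_{jj'}(r).
\end{equation}
For $d\neq0$ we have $p_d(0+)=0$ and $|p_d'(r)|\le Cr^{-3/2}e^{-d^2/(8\theta_2r)}$ on $(0,2T]$. Hence
\[
\sup_{(0,2T]}|p_d'|\le C|d|^{-3},\qquad \int_0^{2T}|p_d'|\le C|d|^{-1}.
\]
Every term in (\ref{images}) other than $p_{y_j-y_{j'}}$ has $|d|\ge\delta(1+|\ell|)$, so the first bound is summable over these terms. For $j\ne j'$, apply the second bound to $p_{y_j-y_{j'}}$. For $j=j'$, the remaining part of $q_{jj}$ is $(4\pi\theta_2r)^{-1/2}(e^{-\kappa r}-1)$. Thus each $q_{jj'}$ is absolutely continuous on $[0,2T]$ with $q_{jj'}(0)=0$, and
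\begin{equation}\label{q}
|q_{jj}'(r)|\le Cr^{-1/2},\qquad
\sum_{j'}\int_0^{2T}|q_{jj'}'|\le Cm+\sum_{j'\ne j}\frac C{b|j-j'|}\le Cm\log m .
\end{equation}

The first term on the right of (\ref{images}) contributes $1_{\{j=j'\}}(\sqrt{t+s}-\sqrt{|t-s|})/(2\sqrt{\pi\theta_2})$ to (\ref{kernel}). Taking increments in $t$ and $s$ gives $\Sigma=S+H+\mathcal E$, where
\begin{align*}
H_{ij,i'j'}&=1_{\{j=j'\}}\gamma(i+i'-1),\\
\mathcal E_{ij,i'j'}&=\frac12\sqrt{\frac{\pi\theta_2}\Delta}\int_{t_{i-1}}^{t_i}\int_{t_{i'-1}}^{t_{i'}}\bigl\{q_{jj'}'(t+s)+q_{jj'}'(|t-s|)\bigr\}\,ds\,dt .
\end{align*}
No extra term arises on the line $t=s$, because $q_{jj'}(0)=0$.

The norm of a symmetric matrix is at most its largest absolute row sum. So $\|S\|+\|H\|\le C$, and (\ref{q}) gives
\[
\|\mathcal E\|\le C\sqrt\Delta\,m\log m\to0,\qquad |\mathcal E_{ij,ij}|\le C\Delta .
\]
Moreover $\|\mathcal E\|_F^2\le\nu\|\mathcal E\|^2$ and $\|H\|_F^2\le m\sum_{r\ge1}r\gamma(r)^2\le Cm$. The last sum in (\ref{cov}) is at most $m\sum_{r\ge1}|\gamma(r)|+C\nu\Delta\le Cm$. Since $m=o(\sqrt\nu)$, this proves (\ref{cov}).

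\step{Step 2. The mean of the increments.}
For $\varphi\in H^1(0,1)$ we have $\varphi(y_j)^2\le\int_{y_j}^{y_j+b}(b^{-1}\varphi^2+2|\varphi\varphi'|)$. These intervals do not overlap, and they lie in $[0,1]$ once $b\le\delta$. As $b^{-1}\le C\Delta^{-1/2}$,
\[
\sum_j\varphi(y_j)^2\le C\int_0^1\bigl(\Delta^{-1/2}\varphi^2+\Delta^{1/2}(\varphi')^2\bigr).
\]
Apply this to $\varphi=E[Y_{t_i}-Y_{t_{i-1}}]$, use Parseval's identity and sum over $i$. The positive numbers $e^{-\lambda_kt_{i-1}}-e^{-\lambda_kt_i}$ are at most $1\wedge\lambda_k\Delta$ and have sum at most $1$. So their squares have sum at most $1\wedge\lambda_k\Delta$, and
\begin{equation}\label{mean}
|\mu|^2\le\frac C{\epsilon^2}\sum_kx_k(0)^2(\Delta^{-1}+\lambda_k)(1\wedge\lambda_k\Delta)
\le\frac C{\epsilon^2}\sum_k\lambda_kx_k(0)^2=o(\sqrt\nu).
\end{equation}
The last equality uses [A1] and $\epsilon^{-4}=o(\nu)$, which is part of [A2].

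\step{Step 3. A joint central limit theorem.}
For a bounded function $g$ on $[\delta,1-\delta]$, set
\[
Q(g)=\frac1{\sqrt\nu}\sum_{i,j}g(y_j)(\zeta_{ij}^2-1).
\]
Let $L$ be any centered variable, jointly Gaussian with $\zeta$, such that $\Var L\to G$. We show that
\begin{equation}\label{L1}
E|Q(g)|\le C\sup|g|,
\end{equation}
and that, for fixed continuous $g$,
\begin{equation}\label{clt}
(Q(g),L)\dto N\bigl(0,\operatorname{diag}(\pi\Gamma P(g^2),\,G)\bigr).
\end{equation}

Let $D$ be the diagonal matrix with $D_{ij,ij}=g(y_j)$, and let $\zeta^0=\zeta-\mu$. Then
\[
Q(g)=\frac{\zeta^0\cdot D\zeta^0-\tr(D\Sigma)}{\sqrt\nu}
+\frac{\tr(D\Sigma-D)+\mu\cdot D\mu+2\mu\cdot D\zeta^0}{\sqrt\nu}.
\]
Since $\Var(\mu\cdot D\zeta^0)\le\|\Sigma\|\|D\|^2|\mu|^2$, (\ref{cov}) and (\ref{mean}) show that the second fraction is $o(1)\sup|g|$ in $L^1$.

Call the first fraction $Q_0$. Write $(\zeta^0,L)$ as a linear image of a standard normal vector $\chi\in\mathbb R^{\nu+1}$, and rotate $\chi$ to diagonalize the quadratic form. This gives
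\[
Q_0=\sum_r\alpha_r(\chi_r^2-1),\qquad L=\sum_rc_r\chi_r,\qquad
\max_r|\alpha_r|\le\frac{\|D\|\|\Sigma\|}{\sqrt\nu},\qquad \sum_r\alpha_r^2=\frac{\tr((D\Sigma)^2)}\nu .
\]
In particular $\Var Q_0\le2\|D\|^2\|\Sigma\|^2$, which proves (\ref{L1}). For continuous $g$, (\ref{cov}) allows us to replace $\Sigma$ by $S$ in the trace:
\[
2\sum_r\alpha_r^2=2P_m(g^2)\sum_{|r|<N}\Bigl(1-\frac{|r|}N\Bigr)\gamma(r)^2+o(1)\longrightarrow\pi\Gamma P(g^2).
\]
Also $\sum_rc_r^2\to G$ and $\max_r|\alpha_r|\to0$. Hence (\ref{clt}) follows from
\[
Ee^{\mathrm isQ_0+\mathrm itL}
=\prod_r\frac{e^{-\mathrm is\alpha_r}}{\sqrt{1-2\mathrm is\alpha_r}}\exp\Bigl\{-\frac{t^2c_r^2}{2(1-2\mathrm is\alpha_r)}\Bigr\}
=\exp\Bigl\{-s^2\sum_r\alpha_r^2-\frac{t^2}2\sum_rc_r^2+o(1)\Bigr\}.
\]

\step{Step 4. The minimum contrast estimator.}
We use the coordinates $\beta^*=(\theta_2^{-1/2},\eta)^\top$ and $\hat\beta=(\hat\theta_2^{-1/2},\hat\eta)^\top$. The parameter set is still compact, with $\beta^*$ in its interior. Put $f_\beta(y)=\beta_1e^{-\beta_2y}/\sqrt\pi$, let $\dot f_\beta$ be its gradient in $\beta$, and omit the subscript at $\beta^*$. The residuals $\psi(y_j)=\epsilon^{-2}Z_j-f(y_j)$ satisfy
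\[
\psi(y_j)=\frac{f(y_j)}N\sum_i(\zeta_{ij}^2-1)=\sqrt{\frac mN}\,Q(f1_{\{y_j\}}).
\]
So $P_m|\psi|=o_p(1)$ by (\ref{L1}). Comparing the contrast at $\hat\beta$ and $\beta^*$ gives
\[
P_m\{(f_{\hat\beta}-f)^2\}\le2P_m\{\psi(f_{\hat\beta}-f)\}\le CP_m|\psi|=o_p(1).
\]
Now $P_m\{(f_\beta-f)^2\}$ converges uniformly in $\beta$ to $P\{(f_\beta-f)^2\}$, which is continuous and vanishes only at $\beta^*$. Therefore $\hat\beta\to\beta^*$ in probability.

With probability tending to one, $\hat\beta$ is thus an interior point and solves the normal equation $P_m\{(f_{\hat\beta}-f)\dot f_{\hat\beta}\}=P_m(\psi\dot f_{\hat\beta})$. The left side is $\{P(\dot f\dot f^\top)+o_p(1)\}(\hat\beta-\beta^*)$. The right side differs from $P_m(\psi\dot f)=Q(f\dot f)/\sqrt\nu$ by at most $C|\hat\beta-\beta^*|P_m|\psi|$. Since $\dot f(y)=e^{-\eta y}v(y)/\sqrt\pi$,
\begin{equation}\label{UV}
P(\dot f\dot f^\top)=\frac V{\pi(1-2\delta)},\qquad P(f^2\dot f\dot f^\top)=\frac U{\pi^2\theta_2(1-2\delta)},
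\end{equation}
and $V$ is positive definite. It follows that $\sqrt\nu(\hat\beta-\beta^*)=\pi(1-2\delta)V^{-1}Q(f\dot f)+o_p(1)$. The map $\beta\mapsto(\beta_1^{-2},\beta_2\beta_1^{-2})$ recovers $(\theta_2,\theta_1)$ and has Jacobian $W$ at $\beta^*$. Hence
\begin{equation}\label{first}
\sqrt\nu\begin{pmatrix}\hat\theta_2-\theta_2\\\hat\theta_1-\theta_1\end{pmatrix}
=\pi(1-2\delta)\,WV^{-1}Q(f\dot f)+o_p(1)=O_p(1).
\end{equation}

\step{Step 5. The approximate coordinate process.}
Let $r_i=\hat x_1(s_i)-x_1(s_i)$. We show that
\begin{equation}\label{approx}
\sum_{i=0}^nr_i^2=O_p(n/\nu)=o_p(\epsilon^2).
\end{equation}
By (\ref{sol}), [A1] and the Cauchy--Schwarz inequality, every bounded deterministic sequence $(c_k)$ satisfies
\begin{equation}\label{moment}
E\Bigl(\sum_kc_kx_k(t)\Bigr)^2\le\Bigl(\sum_k\lambda_kx_k(0)^2+\frac{\epsilon^2}2\Bigr)\sum_k\frac{c_k^2}{\lambda_k}\le C\sum_k\frac{c_k^2}{k^2}.
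\end{equation}
In particular $EY_t(y)^2\le C$. For $M\ge2$, the sum $M^{-1}\sum_{j=1}^M\phi_k(j/M)\phi_1(j/M)$ is $\pm1$ if $k\equiv\pm1\pmod{2M}$, and is $0$ otherwise. Therefore
\[
\bar x(t):=\frac1M\sum_{j=1}^MY_t(j/M)\phi_1(j/M)=x_1(t)+\sum_{\ell\ge1}\bigl\{x_{2\ell M+1}(t)-x_{2\ell M-1}(t)\bigr\},
\]
and (\ref{moment}) gives $E(\bar x(t)-x_1(t))^2\le CM^{-2}\le C/\nu$. The sum $\hat x_1(t)$ differs from $\bar x(t)$ only by the factors $e^{(\hat\eta-\eta)j/(2M)}$, and $\hat\eta$ is bounded. So
\[
(\hat x_1(t)-\bar x(t))^2\le C(\hat\eta-\eta)^2\,\frac1M\sum_{j=1}^MY_t(j/M)^2 .
\]
Summing over $t=s_0,\dots,s_n$ and using $(\hat\eta-\eta)^2=O_p(1/\nu)$ proves (\ref{approx}).

\step{Step 6. An explicit estimator of $\lambda_1$.}
Let $a=e^{-\lambda_1h}$ and define $z,\omega\in\mathbb R^n$ by
\[
z_i=x_1(s_{i-1}),\qquad \epsilon\omega_i=x_1(s_i)-ax_1(s_{i-1}).
\]
Define $\hat z$ and $\hat\omega$ in the same way from $\hat x_1$. By (\ref{approx}), $|\hat z-z|=o_p(\epsilon)$ and $|\hat\omega-\omega|=o_p(1)$. By (\ref{sol}), $\omega_i$ is $N(0,h\Xi(\lambda_1))$ and is independent of the past up to time $s_{i-1}$. Thus $|\omega|$ and $|\hat\omega|$ are $O_p(1)$. Moreover $\Var z_i\le T\epsilon^2$ and $h|Ez|^2\to x_1(0)^2\int_0^Te^{-2\lambda_1t}dt=G$. So $h|z|^2$ and $h|\hat z|^2$ both tend to $G>0$ in probability.

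The variable $L=(Ez)\cdot\omega$ is centered and jointly Gaussian with $\zeta$, and $\Var L\to G$. We have
\[
\hat z\cdot\hat\omega-L=(z-Ez)\cdot\omega+(\hat z-z)\cdot\hat\omega+z\cdot(\hat\omega-\omega).
\]
The first term is a sum of orthogonal variables and has second moment $O(\epsilon^2)$. The second is $o_p(\epsilon)$. For the third, summation by parts and $z_{i+1}=az_i+\epsilon\omega_i$ give
\[
\epsilon\,z\cdot(\hat\omega-\omega)=\sum_{i=1}^nz_i(r_i-ar_{i-1})
=z_nr_n-az_1r_0+\sum_{i=1}^{n-1}\bigl\{(1-a^2)z_i-a\epsilon\omega_i\bigr\}r_i .
\]
As $1-a^2=O(h)$, the coefficient vector of $(r_0,\dots,r_n)$ has norm $O_p(1)$. By (\ref{approx}), this expression is $o_p(\epsilon)$. Thus $\hat z\cdot\hat\omega=L+o_p(1)$.

The least squares coefficient of $\hat x_1(s_i)$ on $\hat x_1(s_{i-1})$ is therefore
\[
\tilde a=a+\epsilon\,\frac{\hat z\cdot\hat\omega}{|\hat z|^2}=a+\epsilon h\Bigl(\frac LG+o_p(1)\Bigr).
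\]
It is positive with probability tending to one, and
\begin{equation}\label{ls}
\tilde\lambda:=-h^{-1}\log\tilde a=\lambda_1-\epsilon L/G+o_p(\epsilon).
\end{equation}

\step{Step 7. The adaptive ML type estimator.}
We work on the event that $\tilde\lambda$ is defined, is positive and lies in the interval of maximization. Its probability tends to one. Completing the square gives
\[
-2l(\lambda)=n\log\bigl(\epsilon^2h\,\Xi(\lambda)\bigr)+\frac{R+\epsilon^{-2}|\hat z|^2(e^{-\lambda h}-\tilde a)^2}{h\,\Xi(\lambda)},
\]
where $\epsilon^2R$ is the minimal sum of squares, so that $0\le R\le|\hat\omega|^2=O_p(1)$. The integral formula for $\Xi$ shows that $\Xi$ is decreasing and that $\log\Xi$ is $2h$-Lipschitz on $\mathbb R$.

Suppose that $\lambda=\tilde\lambda+d$ satisfies $l(\lambda)\ge l(\tilde\lambda)$. Using $1-x\le-\log x$, we get
\[
\frac{|\hat z|^2\tilde a^2(1-e^{-dh})^2}{\epsilon^2h\,\Xi(\lambda)}
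\le n\log\frac{\Xi(\tilde\lambda)}{\Xi(\lambda)}+\frac R{h\,\Xi(\tilde\lambda)}\Bigl(1-\frac{\Xi(\tilde\lambda)}{\Xi(\lambda)}\Bigr)
\le2|d|\Bigl(nh+\frac R{\Xi(\tilde\lambda)}\Bigr).
\]
On the left, $\Xi(\lambda)\le\Xi(d)$ and $(1-e^{-dh})^2/\Xi(d)=2|d|h\tanh(|d|h/2)$. Hence
\[
\tanh\frac{|d|h}2\le\epsilon^2h\,\frac{nh+R/\Xi(\tilde\lambda)}{h|\hat z|^2\tilde a^2}=O_p(\epsilon^2h).
\]
The right side does not depend on $d$. So the whole set $\{\lambda\in\mathbb R:l(\lambda)\ge l(\tilde\lambda)\}$ lies within $O_p(\epsilon^2)$ of $\tilde\lambda$. In particular, the continuous function $l$ attains its maximum on the given interval with probability tending to one, and $\hat\lambda_1=\tilde\lambda+O_p(\epsilon^2)$.

By (\ref{first}), $\hat\theta_0-\theta_0=-(\hat\lambda_1-\lambda_1)+O_p(\nu^{-1/2})$, and $\nu^{-1/2}=o(\epsilon^2)$. Together with (\ref{ls}), this yields
\begin{equation}\label{second}
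\epsilon^{-1}(\hat\theta_0-\theta_0)=L/G+o_p(1).
\end{equation}

Finally, (\ref{clt}), (\ref{UV}) and the Cram\'er--Wold device give
\[
\begin{pmatrix}Q(f\dot f)\\L\end{pmatrix}\dto
N\left(0,\begin{pmatrix}\dfrac{\Gamma\,U}{\pi\theta_2(1-2\delta)}&0\\[2mm]0&G\end{pmatrix}\right).
\]
Substituting this into (\ref{first}) and (\ref{second}) proves the theorem. \hfill$\square$

\section*{References}
\begin{description}
\item Bibinger, M.\ and Bossert, P.\ (2022). Efficient parameter estimation for parabolic SPDEs based on a log-linear model for realized volatilities. arXiv:2207.00357.

\item Bibinger, M.\ and Trabs, M.\ (2019). On central limit theorems for power variations of the solution to the stochastic heat equation. arXiv:1901.01026.

\item Bibinger, M.\ and Trabs, M.\ (2020). Volatility estimation for stochastic PDEs using high-frequency observations. {\it Stochastic Processes and their Applications}, {\bf 130}, 3005--3052.

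\item Gallagher, P.\ X.\ (1967). The large sieve. {\it Mathematika}, {\bf 14}, 14--20.

\item Hildebrandt, F.\ (2020). On generating fully discrete samples of the stochastic heat equation on an interval. {\it Statistics \& Probability Letters}, {\bf 162}, 108750.

\item Hildebrandt, F.\ and Trabs, M.\ (2019). Parameter estimation for SPDEs based on discrete observations in time and space. arXiv:1910.01004.

\item Jennrich, R.\ I.\ (1969). Asymptotic properties of non-linear least squares estimators. {\it Annals of Mathematical Statistics}, {\bf 40}, 633--643.

\item Kaino, Y.\ and Uchida, M.\ (2020). Adaptive estimator for a parabolic linear SPDE with a small noise. arXiv:2008.05353.

\item Peccati, G.\ and Tudor, C.\ A.\ (2005). Gaussian limits for vector-valued multiple stochastic integrals. {\it S\'eminaire de Probabilit\'es XXXVIII}, Lecture Notes in Mathematics, {\bf 1857}, 247--262.

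\item Peligrad, M.\ and Utev, S.\ (1997). Central limit theorem for linear processes. {\it Annals of Probability}, {\bf 25}, 443--456.

\item Swanson, J.\ (2007). Variations of the solution to a stochastic heat equation. {\it Annals of Probability}, {\bf 35}, 2122--2159.

\item Tonaki, Y., Kaino, Y.\ and Uchida, M.\ (2022). Parameter estimation for a linear parabolic SPDE model in two space dimensions with a small noise. arXiv:2206.10363.

\item Tonaki, Y., Kaino, Y.\ and Uchida, M.\ (2026). Small noise asymptotics for linear parabolic SPDEs in two space dimensions with unknown damping factors. arXiv:2609.11162.
\end{description}

\end{document}
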